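\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\He}{\mathrm{He}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Minimax certification of number states in quantum homodyne tomography with ideal detectors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how accurately a state of light can be certified from $n$ ideal homodyne measurements, with no assumption on the state actually prepared. Known procedures certify an infidelity of order $n^{-1/2}$. We prove that, among finite superpositions of number states, this order can be improved exactly for the number states with $k\geq 2$ photons. For $k\geq4$ the minimax rate is $n^{-2/3}$ up to logarithms. For $k\geq6$ it is $n^{-2/3}(\log n)^{1/2+1/(\lfloor k/2\rfloor-1)+o(1)}$, where the power of the logarithm comes from simultaneous rational approximation of the zeros of a Hermite polynomial. For $k=2,3$ we obtain the exponent $2/3$ outside an exceptional set of sample sizes. For every odd $k$, including the single photon, we find the exact asymptotic power for certifying that the Wigner function attains its minimal value $-1/\pi$.
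\end{abstract}

\section{Introduction}

An experiment which creates a new state of light ends with a statistical claim: the measured data show that the prepared state is close to the intended one. The data usually come from homodyne detection, and closeness is expressed through the fidelity or through the Wigner function at the origin. If one could measure the projection onto the intended state, $n$ successful trials would certify an infidelity of order $1/n$. The homodyne procedures in use estimate expectations by sample means, and reach the order $n^{-1/2}$.

From the statistical viewpoint, the data are samples from the Radon transform $\cR[W]$ of the Wigner function $W$. Gu\c{t}\u{a} and Artiles \cite{GA}, extending work of Cavalier \cite{Cav}, showed that the minimax quadratic risk for $W(z)$ over a class of very smooth Wigner functions is proportional to $\cR^{\#}\cR[W](z)(\log n)^3/n$. Here $\cR^{\#}\cR[W](z)$ integrates $\cR[W]$ over all lines through $z$. They noticed that this factor vanishes at $z=0$ for odd number states, and left such points out of their theorems. The reason for the vanishing is that the density of the data is zero on the whole line $x=0$, for all phases. This suggests the question of the present paper. Which states have curves of zeros in their homodyne density, and how much can an ideal detector certify by \emph{not} seeing data near them?

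The later minimax theory deals mostly with noisy detectors \cite{BGA,Mez,LMP}, for which the zeros are filled in. Certification against arbitrary states, in the sense used here, was studied in \cite{AGKE}, where of the order of $\eps^{-2}$ homodyne measurements certify infidelity $\eps$. The methods of \cite{UC,Bra} also rely on estimated expectations. Closest in spirit is the work of Wassner et al.\ \cite{Was}, who count data in a window around a zero of a quadrature density in order to witness non-Gaussianity under an energy constraint. Their sample size is obtained from Hoeffding's inequality. The motion of the zeros with the phase is studied in \cite{Cerf}. That zeros of a density can carry unusually much information is known in parametric statistics \cite{IH} and in optical superresolution \cite{Paur}. We know of no earlier homodyne certificate of fidelity with a rate faster than $n^{-1/2}$.

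In Section \ref{sec.2} we describe the model. The results are in Section \ref{sec.3}, where $r_n(\psi)$ denotes the smallest infidelity with $\psi$ which can be certified. Theorems \ref{th.up} and \ref{th.low} show that a finite superposition of number states has $r_n(\psi)=o(n^{-1/2})$ if and only if it is a number state $\psi_k$ with $k\geq2$. The test for $k\geq4$ is simple: accept if no observation is close to a zero of $\psi_k$ or far in the tails. The hardest alternatives contain a little of another number state, with about $\log n$ photons, which almost vanishes at all the zeros of $\psi_k$. Finding it is a Diophantine problem, and in Theorem \ref{th.rate} we obtain
\[
r_n(\psi_k)=n^{-2/3}(\log n)^{\frac12+\frac{1}{\lfloor k/2\rfloor-1}+o(1)},\qquad k\geq6 .
\]
For small $k$ our answer is less complete. For $k=4,5$ we only bound the power of the logarithm, and for $k=2,3$ we prove the exponent $2/3$ when $\log\log n$ avoids a set of density zero. Theorem \ref{th.exact} returns to the points left out in \cite{GA}. At an odd number state, $W(0)$ is certified at the rate $n^{-2/3}\sqrt{\log n}$, and we give the exact constant and the limit experiment, which is Poisson.

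Section \ref{sec.4} contains the auxiliary estimates and the arithmetic.

\section{Quantum Homodyne Tomography and the number states}\label{sec.2}

A state of one mode of light is a positive operator $\rho$ of trace one on $L_2(\R)$. Its matrix elements $\rho_{j,m}$ are taken in the basis of number states
\[
\psi_m=h_m\psi_0,\qquad \psi_0(x)=\pi^{-1/4}e^{-x^2/2},\qquad h_m(x)=\He_m(\sqrt2x)/\sqrt{m!}.
\]
The monic Hermite polynomials $\He_m\in\Z[y]$ satisfy $\He_{m+1}=y\He_m-m\He_{m-1}$ and $\He_m'=m\He_{m-1}$. We write $\sigma_m$ for the projection onto $\psi_m$.

We observe i.i.d.\ pairs $(X_1,\Phi_1),\dots,(X_n,\Phi_n)$ in $\R\times[0,\pi]$, whose density with respect to $\pi^{-1}dx\,d\phi$ is
\[
p_\rho(x,\phi)=\cR[W_\rho](x,\phi)=\sum_{j,m}\rho_{j,m}\psi_j(x)\psi_m(x)e^{-i(j-m)\phi}.
\]
See \cite{GA,Leo} for this and the other facts on Wigner functions used below. Let $Y_i=\pm X_i$, with independent fair signs. Then $Y_i$ has density
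\begin{equation}\label{eq.mix}
\sum_m\rho_{m,m}\psi_m(x)^2 .
\end{equation}
If $\rho$ is diagonal, $X_i$ itself has this density and is independent of $\Phi_i$. We have
\begin{equation}\label{eq.parity}
W_\rho(0)=\frac1\pi\sum_m(-1)^m\rho_{m,m},\qquad
\cR^{\#}\cR[W_\rho](0)=2\pi\sum_m\rho_{m,m}\psi_m(0)^2 ,
\end{equation}
so the constant of \cite{GA} vanishes at the origin precisely when $W_\rho(0)=-1/\pi$.

Let $\widetilde W$ be the Fourier transform of $W$. The class $\cW(\beta,L)$ of \cite{GA} consists of the Wigner functions with
\[
\|W\|_\beta^2:=\frac1{4\pi^2}\int|\widetilde W(w)|^2e^{2\beta|w|}\,dw\leq L .
\]
If the unit vector $\psi$ is a finite linear combination of number states, Parseval's formula shows that
\begin{equation}\label{eq.pattern}
\frac12\int_\R|t|\,\overline{\widetilde W_\psi(t\cos\Phi,t\sin\Phi)}\,e^{-itX}dt
\end{equation}
is a bounded unbiased estimator of the fidelity $\langle\psi,\rho\psi\rangle$.

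\subsection{The nodes of the number states}

Throughout, $\nu=2m+1$. Recall that $|\psi_m|\leq1$ and $|\psi_m'|\leq\sqrt{2m+2}$. Along even $m$, the sequence $\psi_m(0)^2$ decreases and
\begin{equation}\label{eq.zero}
\psi_m(0)^2=\pi^{-1/2}2^{-m}\binom{m}{m/2}\sim\frac1\pi\sqrt{\frac2m}.
\end{equation}
We have $\psi_m''+(\nu-x^2)\psi_m=0$. Expanding in the two fundamental solutions at $\xi$ gives, for bounded $\xi$ and $\nu u^2\leq1$,
\begin{equation}\label{eq.local}
\psi_m(\xi+u)=\psi_m(\xi)\big(1+O(\nu u^2)\big)+\psi_m'(\xi)\,u\,\big(1+O(\nu u^2)\big).
\end{equation}
Let $T_m(t)=\int_{|x|>t}\psi_m^2$. The density $\psi_m^2$ has second moment $m+\frac12$ and fourth moment $\frac34(2m^2+2m+1)\leq3(m+\frac12)^2$. By the Paley--Zygmund inequality,
\begin{equation}\label{eq.pz}
T_m(t)\geq1/12\qquad\text{if }m\geq2t^2 .
\end{equation}

Fix $k$ and put $d=\lfloor k/2\rfloor$. The zeros, or nodes, of $\psi_k$ are simple. They are $\pm x_1,\dots,\pm x_d$, with $0<x_1<\dots<x_d$, and also $0$ if $k$ is odd. The quantity which governs our problem is
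\[
\Delta_m=\sum_{\xi:\ \psi_k(\xi)=0}\psi_m(\xi)^2 .
\]
By Lemma \ref{lem.arith}, $\Delta_m>0$ if $k\geq2$ and $m\neq k$. We put $\gamma=1/\max(d-1,1)$.

\section{The main results}\label{sec.3}

Fix $\alpha\in(0,1/2)$, a target state $\sigma$, and a loss $\ell(\rho)\geq0$ with $\ell(\sigma)=0$. The minimax power is
\[
\Pi_n(\eps)=\sup_{\varphi:\ \bE_\sigma\varphi\leq\alpha}\ \inf_{\rho:\ \ell(\rho)\geq\eps}\bE_\rho\varphi ,
\]
where $\varphi$ ranges over randomized tests based on the $n$ observations and $\rho$ over all states. The \emph{certification rate} is $\inf\{\eps:\Pi_n(\eps)\geq1-\alpha\}$. We denote it by
\begin{itemize}
\item $r_n(\psi)$, for a pure target $\psi$ and $\ell(\rho)=1-\langle\psi,\rho\psi\rangle$;
\item $w_n(k)$, for the target $\sigma_k$ and $\ell(\rho)=|W_\rho(0)-W_{\sigma_k}(0)|$;
\item $r_n(k,A)$, for the target $\sigma_k$ and $\ell(\rho)=\sum_{m\in A}\rho_{m,m}$, where $A$ is a nonempty set of photon numbers and $k\notin A$.
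\end{itemize}
Thus $r_n(\psi_k)=r_n(k,\{m\neq k\})$ and, by \eqref{eq.parity}, $w_n(k)=\frac2\pi r_n(k,\{m:m-k\text{ odd}\})$.

A test with power $1-\alpha$ at $\eps$ yields a confidence statement: report $\ell(\rho)<\eps$ if it accepts, and nothing otherwise. This has coverage $1-\alpha$ for every state. In particular $w_n(k)$ is the length, at $\sigma_k$, of a confidence interval for $W(0)$ which needs no smoothness assumption.

The letters $c,C$ denote positive constants which may depend on the target and on fixed parameters such as $\alpha$, but not on $n$ or $m$.

\subsection{The upper bound}

\begin{theorem}\label{th.up}
Let $k\geq1$ and $D_n=\min\{\Delta_m:m\in A,\ m\leq4\log n\}$. For large $n$,
\[
r_n(k,A)\leq Cn^{-2/3}/D_n .
\]
Moreover, $r_n(\psi_k)=o(n^{-1/2})$ for every $k\geq2$.
\end{theorem}

\begin{proof}
Let $N$ be the union of the intervals of radius $b=cn^{-1/3}$ around the nodes. For small $c$ we have $\int_N\psi_k^2\leq Cb^3\leq\alpha/(2n)$. Let $m\leq4\log n$. On one side of each node $\xi$ the two terms of \eqref{eq.local} have the same sign, and there $|\psi_m|\geq|\psi_m(\xi)|/2$ within distance $b$. Hence
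\begin{equation}\label{eq.window}
\int_N\psi_m^2\geq b\Delta_m/4 .
\end{equation}
Reject if some $Y_i$ falls in $F=N\cup\{x^2>2\log n\}$. Since $T_k(\sqrt{2\log n})=o(1/n)$, the level is at most $\alpha$. Using \eqref{eq.window} for $m\leq4\log n$ and \eqref{eq.pz} for larger $m$, we get $\bP_\rho(Y\in F)\geq\ell(\rho)bD_n/4$ from \eqref{eq.mix}. The probability of acceptance is at most $\exp(-n\ell(\rho)bD_n/4)$, which proves the first claim.

For the second, fix $t$ with $2t^2>k$ and $T:=T_k(t)\leq1/48$. Reject if some $Y_i$ falls in $N$, or if the frequency of $\{|Y_i|>t\}$ exceeds $T+\sqrt{2T/(\alpha n)}$. The level is at most $\alpha$. Let $\eps=1-\rho_{k,k}$. If at least half of this weight lies on $m<2t^2$, then \eqref{eq.window} and $\Delta_m>0$ give power $1-\alpha$ once $\eps\geq C(t)n^{-2/3}$. Otherwise
\[
\bP_\rho(|Y|>t)\geq(1-\eps)T+\eps/24\geq T+\eps/48 .
\]
By Chebyshev's inequality it is then enough that $\eps\geq C(\sqrt{T/n}+1/n)$, with $C$ independent of $t$. So $\limsup\sqrt n\,r_n(\psi_k)\leq C\sqrt{T_k(t)}$, and we let $t\to\infty$.
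\end{proof}

\subsection{The lower bound}

Let $H^2(p,q)=\int(\sqrt p-\sqrt q)^2$. The total variation distance between the $n$-fold products is at most $\sqrt nH$. So a state $\rho$ with $\sqrt nH(p_\sigma,p_\rho)<1-2\alpha$ shows that the rate is at least $\ell(\rho)$.

\begin{theorem}\label{th.low}
(a) For all $n$ and all $m\in A$,
\[
r_n(k,A)\geq c\min\big\{n^{-2/3}/\Delta_m,\ 3^{-m}n^{-1/2}\big\}.
\]
(b) Let $\psi=\sum_{m=0}^Nc_m\psi_m$ be a unit vector which is not a multiple of any $\psi_k$ with $k\geq2$. Then $r_n(\psi)\asymp n^{-1/2}$.
\end{theorem}

\begin{proof}
Part (a) follows from \eqref{eq.hell} in Lemma \ref{lem.hell}, applied to $(1-\eps)\sigma_k+\eps\sigma_m$. The upper bound in (b) follows from \eqref{eq.pattern}. For the lower bound we construct a state orthogonal to $\psi$ whose density vanishes wherever $p_\psi$ does.

\smallskip\noindent\textit{The zeros of $p_\psi$.} Assume $c_N\neq0$, and let $g$ be the monic greatest common divisor of the $h_m$ with $c_m\neq0$. By Lemma \ref{lem.arith}(a), $g(x)=1$ or $g(x)=x$. Put
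\[
P(x,w)=\sum_mc_mw^m\frac{h_m(x)}{g(x)},\qquad P^*(x,w)=\sum_m\bar c_mw^{-m}\frac{h_m(x)}{g(x)},
\]
so that $p_\psi=\psi_0^2g^2|P(x,e^{-i\phi})|^2$. We claim that the set $Z$ of zeros of $P$ with $x\in\R$ and $|w|=1$ is finite.

As polynomials in $x$ over the ring $\mathbb C[w,w^{-1}]$, both $P$ and $P^*$ have invertible leading coefficients, and both vanish on $Z$. If $Z$ were infinite, their resultant would vanish at infinitely many $w$, hence identically. By Gauss's lemma they would have a common monic factor $F$ of positive degree over this ring. The roots of $P(\cdot,w)$ stay bounded as $w\to\infty$, because $w^{-N}P\to c_Nh_N/g$, which has the same degree. Likewise the roots of $P^*(\cdot,w)$ stay bounded as $w\to0$. The coefficients of $F$ are therefore Laurent polynomials bounded at $0$ and at $\infty$, that is, constants. Then $F$ divides every $c_mh_m/g$, contrary to the choice of $g$.

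\smallskip\noindent\textit{Construction of the alternative.} For large $|x|$, $|P|$ is bounded below uniformly in $|w|=1$. Near $Z$, \L ojasiewicz's inequality gives $|P|\geq c\,\mathrm{dist}(\cdot,Z)^s$ for some integer $s$. To a finite combination $\chi=\sum b_m\psi_m$, over those $m>N$ for which $g$ divides $h_m$, associate $Q=\sum b_mw^mh_m/g$. Vanishing of $Q$ to order $s$ on $Z$ imposes finitely many linear conditions on an infinite dimensional space, so it holds for some unit vector $\chi$. Then $|Q/P|$ is bounded by a polynomial in $|x|$, and
\[
\iint p_\chi^2/p_\psi=\iint\psi_0^2g^2|Q|^4/|P|^2<\infty .
\]
The mixture of $\psi$ and $\chi$ with weights $1-\eps$ and $\eps$ has infidelity $\eps$ and $H^2\leq C\eps^2$.
\end{proof}

The alternatives in (a), and in Theorem \ref{th.exact} below, are diagonal. These lower bounds therefore hold for any choice of phases, even an adaptive one. The alternatives also satisfy $3^m\eps\to0$, so by Lemma \ref{lem.hell} they eventually belong to $\cW(\beta,L)$ whenever $\|W_{\sigma_k}\|_\beta^2<L$. Thus the smoothness assumption of \cite{GA} does not lower these bounds.

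The assumption of ideal detectors is essential. With a fixed efficiency $\eta<1$, the density under $\sigma_k$ is at least $(1-\eta)^k\psi_0^2$. Mixing in the vacuum then gives $H^2\leq C\eps^2$, and the infidelity cannot be certified faster than $n^{-1/2}$.

\subsection{The rates}

\begin{theorem}\label{th.rate}
As $n\to\infty$, the following hold.
\begin{enumerate}
\item[(a)] If $k\geq6$, then $r_n(\psi_k)=n^{-2/3}(\log n)^{\frac12+\frac1{d-1}+o(1)}$.
\item[(b)] If $k=4,5$, then $n^{-2/3}(\log n)^{3/2-o(1)}\leq r_n(\psi_k)\leq Cn^{-2/3}(\log n)^6$.
\item[(c)] If $k=2,3$, the lower bound in (b) holds. There is a set $B\subset\R$, meeting $[0,U]$ in Lebesgue measure $O(\log^2U)$, such that $r_n(\psi_k)=n^{-2/3+o(1)}$ along $\log\log n\notin B$.
\item[(d)] For even $k\geq2$ these statements also hold for $w_n(k)$. For all odd $k$, $w_n(k)\asymp n^{-2/3}\sqrt{\log n}$.
\end{enumerate}
\end{theorem}

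\begin{proof}
Let $k\geq2$, $M=\frac1{10}\log n$ and $\delta\in(0,1)$. Lemma \ref{lem.small} gives an odd $m\in[(1-\delta)M,M]$ with $\Delta_m\leq2M^{-1/2-\gamma+\delta}$. Since $3^{-m}n^{-1/2}\geq n^{-0.61}$, Theorem \ref{th.low}(a) gives all the lower bounds for $r_n(\psi_k)$. As $m$ is odd, they also apply to $w_n(k)$ for even $k$. The upper bounds in (a) and (b) follow from Theorem \ref{th.up} and Lemma \ref{lem.large}.

For (c), take the sequence $m_i$ of Lemma \ref{lem.large}(c) and put
\[
B=\bigcup_i\,[\log m_i-2,\ \log m_i+2\log\log m_i].
\]
Only $O(\log U)$ of these intervals meet $[0,U]$, and each of them has length $O(\log U)$. Suppose that $\log\log n\notin B$, and that $m\leq4\log n$ lies in $[m_i,3m_i)$. Then $\log n>m_i\log^2m_i$, so $\log m!=O(\log n/\log\log n)$ and $\Delta_m\geq c/m!\geq n^{-o(1)}$. All other $m\leq4\log n$, $m\neq k$, have $\Delta_m\geq c(\log n)^{-6}$. Now apply Theorem \ref{th.up}.

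For even $k$ it remains to note that $w_n(k)\leq\frac2\pi r_n(\psi_k)$. For odd $k$, \eqref{eq.zero} and Lemma \ref{lem.wkb} give $\Delta_m\asymp\nu^{-1/2}$ along even $m$, and we use Theorems \ref{th.up} and \ref{th.low}(a) as before.
\end{proof}

For $k=2,3$, the relation $r_n(\psi_k)=n^{-2/3+o(1)}$ holds along all $n$ if and only if $\log\Delta_m=o(m)$. One direction is Theorem \ref{th.up}, and the other is Theorem \ref{th.low}(a) with $n=\lceil e^{10m}\rceil$. For $k=2$ the condition says that the integers $|\He_m(1)|$ are of size $\sqrt{m!}\,e^{o(m)}$. We have not been able to prove this.

\subsection{The exact constant at maximal negativity}

Let $Q_\tau$ be the law of the Poisson process on $\R$ with intensity $u^2+\tau$. Let $\Pi(\tau)$ be the power of the most powerful test of level $\alpha$ of $Q_0$ against $Q_\tau$.

\begin{theorem}\label{th.exact}
Let $k$ be odd, $\kappa=\psi_k'(0)^2$, and
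\[
v_n=\kappa^{1/3}n^{-2/3}\Big(\frac{\log n}{\log27}\Big)^{1/2}.
\]
For the target $\sigma_k$ and the loss $W_\rho(0)+1/\pi$, we have $\Pi_n(\tau v_n)\to\Pi(\tau)$ for every $\tau>0$.
\end{theorem}

\begin{proof}
By \eqref{eq.parity}, the alternatives are the states with weight at least $\eps_n=\pi\tau v_n/2$ on even $m$. Put $M_n=\log n/(6\log3)$. Then
\begin{equation}\label{eq.scale}
9^{M_n}=n^{1/3},\qquad \frac{\eps_n}{\pi}\sqrt{\frac{2}{M_n}}=\tau\kappa^{1/3}n^{-2/3}.
\end{equation}
Fix a large $R$ and consider those points $U_i=(n\kappa)^{1/3}Y_i$ which fall in $[-R,R]$. If $Y_i$ has density $q$, their intensity is $n^{2/3}\kappa^{-1/3}q((n\kappa)^{-1/3}u)$. If this converges in $L_1[-R,R]$, the point process converges in total variation to the corresponding Poisson process. Under $\sigma_k$ the limiting intensity is $u^2$.

\smallskip\noindent\textit{Construction of the test.} Fix $\alpha'\in(0,\alpha)$ and $\delta\in(0,1)$. Up to a constant, the log-likelihood ratio of $Q_\tau$ to $Q_0$ on $[-R,R]$ is $S=\sum_{|U_i|\leq R}\log(1+\tau/U_i^2)$. Its only atom is at $0$, and has small mass, so there is $s>0$ with $Q_0(S>s)=\alpha'$. Put $M=\lceil(1+\delta)M_n\rceil$, $t^2=\frac43(2M+1)$ and $T=T_k(t)$. We reject if any of the following occurs:
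\begin{enumerate}
\item[(i)] the sample mean of \eqref{eq.pattern}, with $\psi=\psi_k$, is below $1-n^{-1/2}\log n$;
\item[(ii)] the frequency of $\{|Y_i|>t\}$ exceeds $T+\sqrt{T\log n/n}$;
\item[(iii)] $S>s$.
\end{enumerate}
Tail counts such as (ii) are familiar from the detection of sparse mixtures \cite{DJ}. By Chebyshev's inequality the level tends to $\alpha'$. Take any sequence of alternatives. Passing to a subsequence, we are in one of three cases.

If $1-\rho_{k,k}\geq2n^{-1/2}\log n$, then (i) occurs with probability tending to one.

Suppose that this fails and that $\sum_{m\geq M}\rho_{m,m}\geq\delta\eps_n$. We have $3^M\eps_n=n^{-1/2+\delta/6+o(1)}$, so Lemma \ref{lem.tail} gives
\[
\bP_\rho(|Y|>t)-T\geq\delta\eps_n3^Me^{-4M/3+o(M)}-2Tn^{-1/2}\log n\geq n^{\delta/6+o(1)}\sqrt{T/n}.
\]
Also $nT\to\infty$, because $8M/3\leq0.9\log n$ for large $n$. By Chebyshev's inequality, (ii) occurs with probability tending to one.

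In the remaining case $\rho_{k,k}\to1$, and the even $m<M$ carry weight at least $(1-\delta)\eps_n$. By \eqref{eq.zero}, \eqref{eq.local} and \eqref{eq.scale}, the intensity is at least $(1-o(1))(u^2+\tau')$, with $\tau'=\tau(1-\delta)/\sqrt{1+\delta}$. Deleting points decreases $S$. Thinning the process therefore shows that (iii) has probability at least $Q_{\tau'}(S>s)-o(1)$.

Now let $\delta\to0$, then $\alpha'\to\alpha$, then $R\to\infty$. The optimal power is concave, hence continuous, in the level. By martingale convergence, every test on $\R$ is a limit in $L_1(Q_0+Q_\tau)$ of tests on $[-R,R]$. Hence $\liminf\Pi_n(\tau v_n)\geq\Pi(\tau)$.

\smallskip\noindent\textit{Construction of the hardest alternative.} By Lemma \ref{lem.small}, with $\delta$ tending slowly to zero, there are even integers $m\sim M_n$ such that
\[
m\leq M_n-\sqrt{M_n},\qquad \Delta_m-\psi_m(0)^2=o(M_n^{-1/2}).
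\]
For $k=1$ the second condition is void. Let $p=\psi_k^2$ and $q=(1-\eps_n)\psi_k^2+\eps_n\psi_m^2$. By \eqref{eq.scale}, the limiting intensity under $q$ is $u^2+\tau$, and $n9^m\eps_n^2\to0$.

Let $I=[-b,b]$ with $b=R(n\kappa)^{-1/3}$. Define a density $\tilde q$ equal to $q$ on $I$ and to $c_np$ outside $I$, so that $c_n=1+O(1/n)$. By \eqref{eq.hell2},
\[
nH^2(q,\tilde q)\leq C\tau^2/R+o(1),
\]
with $C$ independent of $R$. For testing $p$ against $\tilde q$ the points in $I$ are sufficient, and after rescaling their laws converge in total variation to the restrictions of $Q_0$ and $Q_\tau$. Thus $\limsup\Pi_n(\tau v_n)\leq\Pi(\tau)+C\tau R^{-1/2}$, and we let $R\to\infty$.
\end{proof}

\section{Technical Lemmas}\label{sec.4}

\begin{lemma}\label{lem.hell}
Let $p=\psi_k^2$ and $q=(1-\eps)\psi_k^2+\eps\psi_m^2$, with $0\leq\eps\leq1$. Then
\begin{equation}\label{eq.hell}
H^2(p,q)\leq C\big[(\eps\Delta_m)^{3/2}+9^m\eps^2\big].
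\end{equation}
If $k$ is odd and $b>0$, then
\begin{equation}\label{eq.hell2}
\int_{|x|>b}(\sqrt p-\sqrt q)^2\leq C\Big[\frac{\eps^2\psi_m(0)^4}{b}+\eps^{3/2}\big(\Delta_m-\psi_m(0)^2\big)^{3/2}+9^m\eps^2\Big].
\end{equation}
Moreover, $\|W_{\sigma_m}\|_\beta\leq C(\beta)3^m$.
\end{lemma}

\begin{proof}
Let $f_a(s)=s^2/(a+s)$. This function increases in $s$, decreases in $a$, and satisfies $f_a(s+s')\leq2f_a(s)+2f_a(s')$. We have
\[
(\sqrt p-\sqrt q)^2\leq\frac{(p-q)^2}{p+q}\leq\eps^2p+f_p(\eps\psi_m^2).
\]
In a fixed small neighborhood of a node $\xi$, write $x=\xi+u$. There $p\geq cu^2$ and $\psi_m^2\leq2\psi_m(\xi)^2+4(m+1)u^2$, so
\[
f_p(\eps\psi_m^2)\leq2f_{cu^2}\big(2\eps\psi_m(\xi)^2\big)+C\eps^2(m+1)^2 .
\]
The integral of $f_{cu^2}(s)$ over $u\in\R$ is $Cs^{3/2}$, and over $|u|>b$ it is at most $Cs^2/b$.

Outside these neighborhoods $p\geq c\psi_0^2$, so $f_p(\eps\psi_m^2)\leq C\eps^2h_m^4\psi_0^2$. The linearization formula $\He_m^2=\sum_l\binom ml^2(m-l)!\,\He_{2l}$ gives
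\[
\int h_m^4\psi_0^2=\sum_l\binom ml^2\binom{2l}l\leq\Big(\sum_l\binom ml2^l\Big)^2=9^m .
\]
This proves \eqref{eq.hell} and \eqref{eq.hell2}.

Finally, $\widetilde W_{\sigma_m}(w)=L_m(s)e^{-s/2}$, where $s=|w|^2/2$ and $L_m$ is the Laguerre polynomial. Cauchy's estimate on $|z|=1/3$, applied to $\sum L_m(s)z^m=(1-z)^{-1}e^{-sz/(1-z)}$, gives $|\widetilde W_{\sigma_m}(w)|\leq\frac32\,3^me^{-|w|^2/8}$.
\end{proof}

\begin{lemma}\label{lem.tail}
Let $t^2=\frac43(2M+1)$. As $M\to\infty$,
\[
T_k(t)=e^{-8M/3+o(M)},\qquad\inf_{m\geq M}T_m(t)\geq3^Me^{-4M/3+o(M)}.
\]
\end{lemma}

\begin{proof}
The first claim holds because $\psi_k^2$ is a fixed polynomial times $e^{-x^2}$. Since $3e^{-4/3}<1$, by \eqref{eq.pz} we may assume $M\leq m\leq2t^2$. The Plancherel--Rotach formula \cite[Theorem 8.22.9]{Sz} gives, uniformly for $x/\sqrt\nu$ in a compact subset of $(1,\infty)$,
\[
\log\psi_m(x)^2=-J_\nu(x)+O(\log m),\qquad J_\nu(x)=2\int_0^x\sqrt{(s^2-\nu)_+}\,ds .
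\]
Integrating over $[y,y+1]$, with $y=\max\{t,(1+\eta)\sqrt\nu\}$, we get $\log T_m(t)\geq-J_\nu(y)-O(\sqrt M)$. Now
\[
J_\nu(t)\leq J_{2M+1}(t)=(M+\tfrac12)(\tfrac43-\log3),
\]
and $J_\nu((1+\eta)\sqrt\nu)\leq C\eta M$ obeys the same bound for a small fixed $\eta$.
\end{proof}

Write $\He_k(y)=y^{k-2d}K_k(y^2)$. The monic polynomial $K_k(t)$ is a multiple of the Laguerre polynomial $L_d^{(\pm1/2)}(t/2)$. We use three results from number theory.
\begin{enumerate}
\item[(N1)] $K_k$ is irreducible over $\Q$ with Galois group $S_d$, for every $k\geq2$ (Schur \cite{Schur}, completed by Laishram \cite{Lai}).
\item[(N2)] Schmidt's subspace theorem \cite[Chapter VI]{Sch}: if $L_1,\dots,L_r$ are independent linear forms in $r$ variables with algebraic coefficients and $\eta>0$, the solutions $v\in\Z^r$ of $\prod|L_i(v)|<|v|^{-\eta}$ lie in finitely many proper rational subspaces. In particular, if $1,a_2,\dots,a_d$ are real algebraic numbers, linearly independent over $\Q$, then
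\begin{equation}\label{eq.schmidt}
\max_i\mathrm{dist}(qa_i,\Z)\geq c(\eta)\,q^{-1/(d-1)-\eta}\qquad\text{for all integers }q\geq1 .
\end{equation}
\item[(N3)] $|q\pi^4-p|\geq cq^{-C}$ for all integers $p$ and $q\geq1$. This is a case of Mahler's transcendence measure for $\pi$ \cite{Mah}.
\end{enumerate}

\begin{lemma}\label{lem.arith}
(a) If $m\neq k$, then $\psi_m$ and $\psi_k$ have no common zero other than $0$.\\
(b) For $k=4,5$, the ratio $x_2/x_1$ has degree $4$ over $\Q$.\\
(c) For every $k\geq2$, the numbers $x_1,\dots,x_d$ are linearly independent over $\Q$.
\end{lemma}

\begin{proof}
By (N1), a common nonzero root forces $K_m=K_k$. The second coefficient of $K_k$ is $-\binom k2$, so $m=k$. From $K_4=t^2-6t+3$ and $K_5=t^2-10t+15$ we find $x_2/x_1=\sqrt3+\sqrt2$ and $\sqrt{5/3}+\sqrt{2/3}$ respectively. This proves (a), (b), and (c) for $k\leq5$.

Let $k\geq6$ and $y_i=\sqrt2x_i$. The Galois group $G$ of $K_k(y^2)$ acts on the $y_i$ by signed permutations. These preserve $V=\{a\in\Q^d:\sum a_iy_i=0\}$, which is a proper subspace.

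Suppose that $k=6$ and $V\neq0$. Then $V$ or $V^\perp$ is an invariant line, and by transitivity it is spanned by a vector of signs. As the $y_i$ are distinct and positive, the line is $V$, and $y_3=y_1+y_2$. This implies $(\sum y_i^2)^2=4\sum_{i<j}y_i^2y_j^2$. But $K_6=t^3-15t^2+45t-15$, and $225\neq180$.

For $k\geq7$, Bertrand's postulate gives a prime $p$ with $k/2<p\leq k-2$. Modulo $p$ we have $\He_p\equiv y^p$, and then $\He_k\equiv y^p\He_{k-p}$ by the recurrence. Hence $K_k\equiv t^eK_{k-p}$, where $2e=p\pm1$ and $1\leq e<d$. The polynomial $\He_{k-p}$ is separable modulo $p$: a double root would be a root of $\He_{k-p-1}$ and, running the recurrence backwards, of $\He_0=1$. Also $|K_k(0)|$ is the product of the odd numbers up to $k$, so $p$ divides it exactly once. By Hensel's lemma,
\[
K_k(y^2)=E(y^2)U(y^2)\quad\text{over }\Z_p,
\]
where $E(y^2)$ is Eisenstein of degree $2e$ and $U(y^2)$ is separable modulo $p$.

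Over the maximal unramified extension of $\Q_p$, the second factor splits and the first stays irreducible. A root of the first generates a totally and tamely ramified extension, which is cyclic. The automorphism which negates this root negates every root of $E(y^2)$, since the group is abelian and transitive. Thus $G$ contains an element which changes the signs of $e$ of the $y_i$ and fixes the others.

The orthogonal projection onto $V$ commutes with $G$. By (N1), its diagonal entries are equal and its off-diagonal entries have equal moduli. The element just found forces one off-diagonal entry to vanish. So the projection is scalar, and $V=0$.
\end{proof}

\begin{lemma}\label{lem.wkb}
There is a polynomial $\theta\in\Q[x]$ such that, with
\[
\Theta(x)=\sqrt\nu\,\Big(x-\frac{x^3}{6\nu}+\Big(\frac x4-\frac{x^5}{40}\Big)\frac1{\nu^2}+\frac{\theta(x)}{\nu^3}\Big),
\]
we have, for fixed $x$ and $m\to\infty$,
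\[
\psi_m(x)=A_m(x)\big[\cos(\Theta(x)-m\pi/2)+O(\nu^{-7/2})\big],\qquad|A_m(x)|\asymp\nu^{-1/4}.
\]
\end{lemma}

\begin{proof}
This is the Liouville--Green expansion. Let $q=\sqrt\nu(1+\sum_{s=1}^3q_s(x)\nu^{-s})$ and $\Theta=\int_0^xq$. The functions $q^{-1/2}\cos\Theta$ and $q^{-1/2}\sin\Theta$ solve $y''+Qy=0$, with $Q=q^2-q^{1/2}(q^{-1/2})''$. The coefficient of $\nu^{1-s}$ in $Q$ is $2q_s$ plus a rational polynomial in the earlier $q_j$ and their derivatives. So we can choose even $q_s\in\Q[x]$ with $Q=\nu-x^2+O(\nu^{-3})$ on compact sets. One finds $q_1=-x^2/2$ and $q_2=1/4-x^4/8$.

Match the initial values of $\psi_m$ at $0$ with a multiple of the solution of the same parity. The kernel in the variation of constants formula is $O(\nu^{-1/2})$, so Gronwall's inequality gives the stated error. The size of $A_m$ follows from \eqref{eq.zero} and, for odd $m$, from $\psi_m'(0)=\sqrt{2m}\,\psi_{m-1}(0)$.
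\end{proof}

Thus the values $\psi_m(x_i)$ follow a linear flow on a torus, a point of view used in \cite{GOS} to study their signs. We need quantitative statements. Put $a_i=x_i/x_1$. By Lemma \ref{lem.arith}(c), \eqref{eq.schmidt} applies when $d\geq2$.

\begin{lemma}\label{lem.small}
Let $k\geq2$ and $\delta\in(0,1)$. For all large $M$, the interval $[(1-\delta)M,M]$ contains integers $m$ of both parities with
\[
\sum_{i=1}^d\psi_m(x_i)^2\leq M^{-1/2-\gamma+\delta}.
\]
\end{lemma}

\begin{proof}
Put $e=1/2$ for even parity and $e=0$ for odd parity. Let $s_0=\sqrt{(2-\delta)M}$ and let $\eta>0$ be small. We claim that there is $s=s_0+o(\sqrt M)$ with
\begin{equation}\label{eq.hit}
\mathrm{dist}(sx_i/\pi-e,\Z)\leq CM^{-\gamma/2+2d\eta},\qquad i=1,\dots,d .
\end{equation}
This is clear for $d=1$. For $d\geq2$ we use the classical transference argument. Put $Q=M^{1/2-d\eta}$. The convex body
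\[
\mathcal K=\{y\in\R^d:\ |y_1|\leq Q,\ |a_iy_1-y_i|\leq Q^{-\gamma}\text{ for }i\geq2\}
\]
has volume $2^d$. By \eqref{eq.schmidt}, its first minimum with respect to $\Z^d$ is at least $cQ^{-\eta}$. By Minkowski's second theorem its last minimum is at most $CQ^{d\eta}$. Hence, with a larger $C$, every translate of $CQ^{d\eta}\mathcal K$ contains an integer point. Choose $y$ in this dilate such that all $s_0x_i/\pi-e+y_i$ are integers. Then $y_1=o(\sqrt M)$, and $s=s_0+\pi y_1/x_1$ satisfies \eqref{eq.hit}.

Choose $m$ of the given parity with $|\sqrt\nu-s|\leq CM^{-1/2}$. Then $m\sim(1-\delta/2)M$ and $\Theta(x_i)=sx_i+O(M^{-1/2})$. Since $\gamma\leq1$, Lemma \ref{lem.wkb} gives $\psi_m(x_i)^2\leq CM^{-1/2-\gamma+4d\eta}$.
\end{proof}

\begin{lemma}\label{lem.large}
Let $\mathcal E=\{m>k:\Delta_m<\nu^{-6}\}$.
\begin{enumerate}
\item[(a)] If $k\geq6$ and $\delta>0$, then $\Delta_m\geq c(\delta)\nu^{-1/2-\gamma-\delta}$ for all $m\neq k$.
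\item[(b)] If $k=4,5$, then $\mathcal E$ is finite, so that $\Delta_m\geq c\nu^{-6}$ for all $m\neq k$.
\item[(c)] If $k=2,3$, then $\Delta_m\geq c/m!$ for all $m\neq k$. Moreover $\mathcal E\subset\bigcup_i[m_i,3m_i)$ for an increasing, possibly finite, sequence with $m_i\geq3$ and $m_{i+2}\geq m_i^{1+c}$ for large $i$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $\Delta_m>0$ for $m\neq k$, only large $m$ matter.

(a) By Lemma \ref{lem.wkb} there are integers $j_i\asymp\sqrt\nu$ with
\[
|\sqrt\nu\,x_i-\pi j_i/2|\leq C\big(\nu^{1/4}\Delta_m^{1/2}+\nu^{-1/2}\big).
\]
A bound of the same form holds for $\max_i|j_1a_i-j_i|$, which is at least $c\nu^{-(\gamma+\delta)/2}$ by \eqref{eq.schmidt}. Here $\gamma\leq1/2$ and we may take $\delta<1/2$, so the term $\nu^{-1/2}$ is negligible.

\smallskip
(b) For $m\in\mathcal E$, Lemma \ref{lem.wkb} gives integers $j_i\asymp\sqrt\nu$ with
\begin{equation}\label{eq.exc}
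\Theta(x_i)=\pi j_i/2+O(\nu^{-11/4}).
\end{equation}
Taking the quotient removes $\pi$:
\[
j_2/j_1=F(1/\nu)+O(\nu^{-13/4}),
\]
where $F$ is a rational function with algebraic coefficients and $F(0)=a_2$. We apply the subspace theorem to monomials, in the manner of Corvaja and Zannier \cite{CZ}. The integer vector
\[
v=(\nu j_1^2,\ \nu j_1j_2,\ \nu j_2^2,\ j_1^2,\ j_1j_2,\ j_2^2)
\]
has $|v|\asymp\nu^2$, and
\[
v=\nu j_1^2\big(f_1+f_2\nu^{-1}+f_3\nu^{-2}+f_4\nu^{-3}+O(\nu^{-13/4})\big)
\]
for fixed algebraic vectors $f_1,\dots,f_4$. Choose independent algebraic linear forms $L_6,\dots,L_1$, in this order, so that $L_i(f_s)=0$ whenever $s<i$. Then
\[
\prod_{i=1}^6|L_i(v)|\leq C\nu^{12-(0+1+2+3+13/4+13/4)}=C\nu^{-1/2}\leq C|v|^{-1/4}.
\]
If $\mathcal E$ were infinite, (N2) would give rational polynomials $P_1,P_0$ of degree at most two, not both zero, with $\nu P_1(j_2/j_1)+P_0(j_2/j_1)=0$ for infinitely many $m$. Letting $m\to\infty$ gives $P_1(a_2)=0$, so $P_1=0$ by Lemma \ref{lem.arith}(b). Then $P_0(a_2)=0$ and $P_0=0$, a contradiction.

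\smallskip
(c) Here $2x_1^2$ equals $1$ or $3$. So $\He_m(\sqrt2x_1)^2$ is a positive integer for $m\neq k$, and $\Delta_m\geq c/m!$. Put
\[
\mu=\nu-\frac{x_1^2}3\in\tfrac16\Z,\qquad\zeta=\frac{\pi^2}{4x_1^2},\qquad\lambda=\frac12-\frac{x_1^4}{45}\in\Q\setminus\{0\}.
\]
For $m\in\mathcal E$, squaring \eqref{eq.exc} shows that an integer $J=j_1^2$ satisfies
\begin{equation}\label{eq.hyp}
\zeta J=\mu+\lambda/\mu+O(\mu^{-2}).
\end{equation}
Let $m_1=\min\mathcal E$, and let $m_{i+1}$ be the least element of $\mathcal E$ which is at least $3m_i$. Take three large consecutive terms, with corresponding pairs $(J_a,\mu_a)$, $a=1,2,3$, and put $R=\mu_3/\mu_1$. For $a<b$ let
\[
e_{ab}=J_a\mu_b-J_b\mu_a\in\tfrac16\Z,\qquad s_{ab}=\frac{\mu_b}{\mu_a}-\frac{\mu_a}{\mu_b}\in[1,R].
\]
By \eqref{eq.hyp}, $\zeta e_{ab}=\lambda s_{ab}(1+O(1/\mu_1))$, so $0<|e_{ab}|\leq CR$. With
\[
G(x,y,z)=x^4+y^4+z^4-2(x^2y^2+y^2z^2+z^2x^2),
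\]
the addition formula for $\sinh$ gives the identity $G(s_{12},s_{23},s_{13})=(s_{12}s_{23}s_{13})^2$. Therefore
\[
\big|\zeta^2(e_{12}e_{23}e_{13})^2-\lambda^2G(e_{12},e_{23},e_{13})\big|\leq CR^6/\mu_1 .
\]
After clearing fixed denominators this reads $|q\pi^4-p|\leq CR^6/\mu_1$, with integers $p$ and $1\leq q\leq CR^6$. By (N3), $R\geq\mu_1^c$ for large $\mu_1$, which is the claimed growth.
\end{proof}

\end{document}
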